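\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the distance to matrix polynomials with two prescribed eigenvalues: a short proof of the bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P(\lambda)$ be an $n\times n$ matrix polynomial and let $\mu_1\ne\mu_2$ be complex numbers. Kokabifar, Loghmani, Nazari and Karbassi gave lower and upper bounds for a weighted spectral norm distance from $P(\lambda)$ to the matrix polynomials having both numbers as eigenvalues. We give a short, self-contained proof of their theorem that needs neither derivatives of singular values nor a case analysis of singular vectors. The lower bound is proved with one necessary correction in its denominator. As in their work, the upper bound requires that $P(\mu_1)-P(\mu_2)$ be nonsingular, that a certain singular value have a positive maximum at a positive parameter, and that two scalar denominators be nonzero. Examples show that the correction and the nonsingularity cannot be omitted.
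\end{abstract}

\section{Introduction and preliminaries}

Malyshev \cite{malyshev} expressed the spectral norm distance from a matrix to the matrices with a given multiple eigenvalue as the maximum of a singular value depending on one parameter. Lippert \cite{lippert} and Gracia \cite{gracia} treated two prescribed eigenvalues, and Papathanasiou and Psarrakos \cite{papa} carried Malyshev's method over to matrix polynomials. Combining these directions, Kokabifar, Loghmani, Nazari and Karbassi \cite[Theorem 3.2]{klnk} bounded the distance from a matrix polynomial to those with two prescribed eigenvalues, and constructed a perturbation that realizes the upper bound.

The difficult point of that theorem is that the two halves of a suitable singular vector are linearly independent. In \cite{klnk} this is derived from a lemma of Malyshev, whose usual proof rests on analytic perturbation theory, together with \cite[Lemma 17]{papa} and a case analysis. The extension to $k$ eigenvalues by Kokabifar, Loghmani, Psarrakos and Karbassi \cite{klpk} takes independence as a hypothesis and refers back to \cite{klnk} for $k=2$. Kressner, Mengi, Naki\'c and Truhar \cite{kmnt}, who study pencils, assume both independence and simplicity of the singular value; see also Karow and Mengi \cite{karow}.

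This note shortens the argument in two places. First, the required case of Malyshev's lemma follows from the Courant--Fischer theorem in a few lines, whatever the multiplicity of the singular value. The compactness step used there is the familiar one from Finsler's lemma \cite{finsler}. Second, the case analysis is replaced by one observation: a linear dependence would give a common eigenvector of a nonnormal $2\times2$ matrix and its adjoint. The commutator identity that links these two steps is taken from \cite[Lemma 4.5]{kmnt}. The perturbation itself and the estimate for the lower bound are those of \cite{klnk,klpk}. All of these steps are proved below.

One correction is unavoidable. The lower bound in \cite{klnk} is printed with the modulus of a divided difference of the weight polynomial, whereas its proof gives the sum of the moduli of the terms. Read literally, the printed bound is false (Example \ref{ex1}). We prove it with the sum of the moduli, as it is stated in \cite{klpk}.

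Section 2 deals with the singular vectors, Section 3 derives the bounds, and Section 4 contains two examples.

Throughout,
\[
P(\lambda)=A_m\lambda^m+\dots+A_1\lambda+A_0,\qquad A_j\in\mathbb{C}^{n\times n},\quad \det A_m\neq0,
\]
and $\mu_1\neq\mu_2$ are fixed complex numbers. A number $\mu$ is an \emph{eigenvalue} of a matrix polynomial $Q(\lambda)$, with \emph{eigenvector} $x\ne0$, if $Q(\mu)x=0$. Norms are Euclidean or spectral, and $s_1\ge s_2\ge\cdots$ denote singular values. The only theorem we quote is that of Courant and Fischer \cite[Section 7.3]{horn}: for $X\in\mathbb{C}^{N\times N}$, with $L$ running over subspaces of $\mathbb{C}^N$,
\begin{equation}\label{cf}
s_k(X)=\max_{\dim L=k}\ \min_{x\in L,\,\|x\|=1}\|Xx\|
=\min_{\dim L=N-k+1}\ \max_{x\in L,\,\|x\|=1}\|Xx\|.
\end{equation}

\begin{definition}
Fix weights $\omega_0>0$ and $\omega_1,\dots,\omega_m\ge0$, and put $w(\lambda)=\sum_j\omega_j\lambda^j$. For $\varepsilon\ge0$, let
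\[
\mathcal{B}(P,\varepsilon,w)=\Big\{P(\lambda)+\sum_{j=0}^m\Delta_j\lambda^j:\ \|\Delta_j\|\le\varepsilon\omega_j,\ j=0,\dots,m\Big\}.
\]
The distance $\mathcal{D}(P,\mu_1,\mu_2)$ is the infimum of those $\varepsilon$ for which some member of $\mathcal{B}(P,\varepsilon,w)$ has both $\mu_1$ and $\mu_2$ as eigenvalues.
\end{definition}

\begin{definition}
Put $\delta=\mu_1-\mu_2$. For a matrix polynomial $Q(\lambda)$ and $\gamma\ge0$, let
\[
Q[\mu_1,\mu_2]=\frac{Q(\mu_1)-Q(\mu_2)}{\delta},\qquad
F[Q;\gamma]=\begin{bmatrix}Q(\mu_1)&0\\ \gamma\,Q[\mu_1,\mu_2]&Q(\mu_2)\end{bmatrix}.
\]
We abbreviate $s(\gamma)=s_{2n-1}(F[P;\gamma])$, $B=P(\mu_2)$ and $C=P[\mu_1,\mu_2]$, so that $P(\mu_1)=B+\delta C$.
\end{definition}

\section{Properties of the singular vectors of $s_{2n-1}(F[P;\gamma])$}

The first lemma is \cite[Lemma 5]{malyshev} in the case of a maximum along a line. We prove it without differentiating a singular value.

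\begin{lemma}\label{select}
Let $F,E\in\mathbb{C}^{N\times N}$. Suppose that the function $t\mapsto s_k(F+tE)$, $t\in\mathbb{R}$, has a local maximum at $t=0$, with value $s>0$. Then there are unit vectors $u,v$ such that
\[
Fv=su,\qquad F^*u=sv,\qquad \re u^*Ev=0.
\]
\end{lemma}

\begin{proof}
The eigenvectors of $F^*F$ with eigenvalues at least $s^2$ span a space of dimension at least $k$. Let $S$ be its unit sphere. On $S$ we have $\|Fv\|\ge s$, with equality exactly on the unit sphere $S_0$ of $\ker(F^*F-s^2I)$. It suffices to find a zero $v\in S_0$ of $q(v)=\re\,(Fv)^*Ev$, for then $u=Fv/s$ has the required properties.

Suppose there is none. The unit sphere of a complex space is connected, so after replacing $E$ by $-E$ if necessary, $q>0$ on $S_0$. For $v\in S$ and $t>0$,
\[
\|(F+tE)v\|^2-s^2\ \ge\ \big(\|Fv\|^2-s^2\big)+2t\,q(v).
\]
The right-hand side is positive wherever $q(v)>0$. The rest of $S$ is compact and disjoint from $S_0$, so on it the first term has a positive lower bound and $q$ is bounded. Hence, for all small $t>0$, the right-hand side is positive on the whole of $S$. By (\ref{cf}), $s_k(F+tE)>s$ for these $t$, a contradiction.
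\end{proof}

\begin{definition}
A \emph{singular pair} at $\gamma$ consists of unit vectors $u=\left[\begin{smallmatrix}u_1\\u_2\end{smallmatrix}\right]$ and $v=\left[\begin{smallmatrix}v_1\\v_2\end{smallmatrix}\right]$, with $u_i,v_i\in\mathbb{C}^n$, such that
\begin{equation}\label{pair}
F[P;\gamma]\,v=s(\gamma)u,\qquad F[P;\gamma]^*u=s(\gamma)v.
\end{equation}
The pair is \emph{stationary} if $\re u_2^*Cv_1=0$. We write $U=[u_1\ u_2]$ and $V=[v_1\ v_2]$.
\end{definition}

We have $F[P;\gamma+t]=F[P;\gamma]+tE$ with $E=\left[\begin{smallmatrix}0&0\\C&0\end{smallmatrix}\right]$, and $u^*Ev=u_2^*Cv_1$. Thus Lemma \ref{select} provides a stationary pair at every local maximizer $\gamma>0$ of $s$ with $s(\gamma)>0$.

\begin{lemma}\label{rank}
Let $\gamma>0$ and $s=s(\gamma)>0$, and let $C$ be nonsingular. Then every stationary pair at $\gamma$ satisfies $U^*U=V^*V$ and $\rank V=2$.
\end{lemma}

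\begin{proof}
With $T=\left[\begin{smallmatrix}\delta&\gamma\\0&0\end{smallmatrix}\right]$, the equations (\ref{pair}) read, column by column,
\begin{equation}\label{syl}
sU=BV+CVT,\qquad sV=B^*U+C^*UT^*.
\end{equation}
Put $M=U^*CV$. Then $sU^*U=U^*BV+MT$ and $sV^*V=U^*BV+TM$, so
\[
s\,(U^*U-V^*V)=MT-TM.
\]
This matrix is Hermitian, and its $(1,1)$ entry is $-\gamma M_{21}$. Hence $M_{21}=u_2^*Cv_1$ is real, and stationarity makes it zero. Now $M$ and $T$ are both upper triangular, so their commutator is strictly upper triangular. Being Hermitian, it vanishes. Therefore $U^*U=V^*V$, and $U$ and $V$ have the same kernel $K\ne\mathbb{C}^2$.

For $z\in K$, (\ref{syl}) gives $CVTz=0$ and $C^*UT^*z=0$. As $C$ is nonsingular, $K$ is invariant under both $T$ and $T^*$. If $K$ were a line, $T$ would be diagonal in an orthonormal basis, and hence normal. But $(TT^*-T^*T)_{11}=\gamma^2\neq0$. So $K=\{0\}$.
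\end{proof}

\begin{remark}
If $n\ge2$ and $C$ is nonsingular, then $s$ does attain a maximum on $[0,\infty)$. Indeed, $F[P;\gamma]$ maps $(-\gamma^{-1}C^{-1}By,\,y)$ to $(-\gamma^{-1}P(\mu_1)C^{-1}By,\,0)$ for every $y\in\mathbb{C}^n$. By (\ref{cf}), the continuous function $s$ satisfies $s(\gamma)\le\|P(\mu_1)C^{-1}B\|/\gamma$.
\end{remark}

\section{Bounds for $\mathcal{D}(P,\mu_1,\mu_2)$ and the associated perturbation}

We begin with the lower bound. For $\gamma>0$, put $\theta=\gamma/\delta$ and
\[
\varpi=\sum_{j=1}^m\omega_j\left|\frac{\mu_1^j-\mu_2^j}{\delta}\right|,\qquad
W(\gamma)=\begin{bmatrix}w(|\mu_1|)&0\\ \gamma\varpi&w(|\mu_2|)\end{bmatrix},
\]
\begin{equation}\label{low}
\beta_{low}(\gamma)=\frac{s(\gamma)}{\|W(\gamma)\|}.
\end{equation}

\begin{lemma}\label{lower}
If $Q=P+\Delta\in\mathcal{B}(P,\varepsilon,w)$ has $\mu_1$ and $\mu_2$ as eigenvalues, then $\varepsilon\ge\beta_{low}(\gamma)$ for every $\gamma>0$.
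\end{lemma}

\begin{proof}
Let $x_1,x_2$ be corresponding eigenvectors. The matrix $F[Q;\gamma]$ annihilates the independent vectors $(x_1,\theta x_1)$ and $(0,x_2)$. On their span, $F[P;\gamma]$ agrees with $-F[\Delta;\gamma]$, so (\ref{cf}) gives $s(\gamma)\le\|F[\Delta;\gamma]\|$. Each block of $F[\Delta;\gamma]$ has norm at most $\varepsilon$ times the corresponding entry of $W(\gamma)$. Hence, for a unit vector $y=(y_1,y_2)$,
\[
\|F[\Delta;\gamma]\,y\|\le\varepsilon\left\|W(\gamma)\begin{bmatrix}\|y_1\|\\ \|y_2\|\end{bmatrix}\right\|\le\varepsilon\|W(\gamma)\|.\qedhere
\]
\end{proof}

We turn to the perturbation. Let $\phi_i=\bar\mu_i/|\mu_i|$, with $\phi_i=0$ if $\mu_i=0$, and define
\begin{equation}\label{h}
h(\lambda)=\frac12\left(\frac{w(\phi_1\lambda)}{w(|\mu_1|)}+\frac{w(\phi_2\lambda)}{w(|\mu_2|)}\right),\qquad
\kappa=\frac12\left(\frac1{w(|\mu_1|)}+\frac1{w(|\mu_2|)}\right).
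\end{equation}
The coefficients of $h$ satisfy $|h_j|\le\kappa\omega_j$ and $h_0=\kappa\omega_0$. In the notation of \cite{klnk}, $h(\mu_i)=(1+\alpha_i)/2$.

Suppose that $C$ is nonsingular, that $h(\mu_1)h(\mu_2)\ne0$, and that $s$ has a local maximum at $\gamma_*>0$ with value $s_*>0$. Take any stationary pair at $\gamma_*$; one exists by Lemma \ref{select}. With $\theta=\gamma_*/\delta$, set
\[
\hat u=u_2-\theta u_1,\qquad \hat v=v_2-\theta v_1,\qquad
\hat U=[u_1\ \hat u],\qquad \hat V=[v_1\ \hat v].
\]
By Lemma \ref{rank}, $\hat U$ and $\hat V$ have rank two. In particular, $\hat V^\dagger\hat V=I_2$, where $\hat V^\dagger$ is the Moore--Penrose inverse. The first block row of $F[P;\gamma_*]v=s_*u$, and the second minus $\theta$ times the first, are
\begin{equation}\label{diag}
P(\mu_1)v_1=s_*u_1,\qquad P(\mu_2)\hat v=s_*\hat u.
\end{equation}
The perturbation and the upper bound of \cite{klnk} are given by
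\begin{equation}\label{up}
\begin{aligned}
&\Delta_*=-s_*\,\hat U\diag\big(h(\mu_1)^{-1},h(\mu_2)^{-1}\big)\hat V^\dagger,\\
&Q_*(\lambda)=P(\lambda)+h(\lambda)\Delta_*,\qquad \beta_{up}(\gamma_*)=\kappa\|\Delta_*\|.
\end{aligned}
\end{equation}
From $\hat V^\dagger\hat V=I_2$ we get $h(\mu_1)\Delta_*v_1=-s_*u_1$ and $h(\mu_2)\Delta_*\hat v=-s_*\hat u$. Adding these to (\ref{diag}) yields
\[
Q_*(\mu_1)v_1=0,\qquad Q_*(\mu_2)\hat v=0,
\]
and both $v_1$ and $\hat v$ are nonzero.

Finally, $\|h_j\Delta_*\|\le\omega_j\beta_{up}(\gamma_*)$ for all $j$, so $Q_*\in\mathcal{B}(P,\beta_{up}(\gamma_*),w)$. For $j=0$ equality holds, and $\Delta_*\neq0$ because $u_1\ne0$. Hence $P+(1+t)h\Delta_*$ lies outside this set for every $t>0$, and $Q_*$ is a boundary point of it.

Lemma \ref{lower} and this construction prove the two parts of the main theorem.

\begin{theorem}[{\cite[Theorem 3.2]{klnk}, with the denominator corrected}]\label{main}
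Let $P(\lambda)$, the weights and $\mu_1\ne\mu_2$ be as in Section 1, and let $\beta_{low}$ and $h$ be given by {\rm(\ref{low})} and {\rm(\ref{h})}.
\begin{enumerate}
\item[\rm(a)] For every $\gamma>0$, we have $\beta_{low}(\gamma)\le\mathcal{D}(P,\mu_1,\mu_2)$.
\item[\rm(b)] Suppose that $P[\mu_1,\mu_2]$ is nonsingular, that $h(\mu_1)h(\mu_2)\ne0$, and that $s$ has a maximum (a local one suffices) at $\gamma_*>0$ with value $s_*>0$. Then a stationary pair at $\gamma_*$ exists. For every such pair, the matrix polynomial $Q_*(\lambda)$ in {\rm(\ref{up})} has the eigenvalues $\mu_1$ and $\mu_2$, with eigenvectors $v_1$ and $\hat v$, respectively. Moreover,
\[
Q_*\in\partial\mathcal{B}(P,\beta_{up}(\gamma_*),w)\qquad\text{and}\qquad
\mathcal{D}(P,\mu_1,\mu_2)\le\beta_{up}(\gamma_*).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) has no hypothesis beyond those used in \cite{klnk}. There, $s_*>0$ and the nonsingularity of $P[\mu_1,\mu_2]$ are assumed in the text preceding the theorem, and $h(\mu_i)\neq0$ is needed for $\Delta_*$ to be defined. The pairs chosen in \cite[Lemma 2.5]{klnk} are stationary, so (b) covers all of them.

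In part (a), \cite{klnk} prints $|w[\mu_1,\mu_2]|$ in place of $\varpi$. The two numbers agree if, for instance, $m=1$, or $\mu_1,\mu_2\ge0$, or $\omega_1=\dots=\omega_m=0$.
\end{remark}

\begin{remark}
The further statements in \cite[Remarks 3.3 and 3.5]{klnk} also follow. The construction applies to any $\gamma>0$ with $s(\gamma)>0$ and any singular pair with $\rank U=\rank V=2$, provided that $h(\mu_1)h(\mu_2)\ne0$.

Next, assume the hypotheses of (b) and let $\omega_1=\dots=\omega_m=0$. Then $h\equiv1$, $\kappa=1/\omega_0$ and $W(\gamma)=\omega_0I_2$. Lemma \ref{rank} gives $\|\hat Uz\|=\|\hat Vz\|$ for all $z$, so $\|\hat U\hat V^\dagger\|=\|\hat V\hat V^\dagger\|=1$. The two bounds therefore coincide at $\gamma_*$, and $\mathcal{D}(P,\mu_1,\mu_2)=s_*/\omega_0$. For $P(\lambda)=\lambda I-A$, this is the case $\gamma_*>0$ of the formula of Lippert and Gracia.
\end{remark}

\section{Numerical examples}

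Both examples can be checked by hand. Take
\[
\mu_1=1,\qquad \mu_2=-2,\qquad w(\lambda)=1+\lambda+\lambda^2,\qquad p(\lambda)=\lambda^2+2\lambda-2.
\]
Then $w(|\mu_1|)=3$, $w(|\mu_2|)=7$, $w[\mu_1,\mu_2]=0$, $h(\mu_1)=4/7$ and $h(\mu_2)=1$. The matrix $F[p;\gamma]=\left[\begin{smallmatrix}1&0\\ \gamma&-2\end{smallmatrix}\right]$ has singular values $\sigma$ and $2/\sigma$, where $\sigma$ increases continuously from $2$ to $\infty$ as $\gamma$ runs over $[0,\infty)$.

\begin{example}\label{ex1}
The number $\varpi$ cannot be replaced by $|w[\mu_1,\mu_2]|$. Let $P=\diag(p,50p)$. The singular values of $F[P;\gamma]$ are $\sigma$, $2/\sigma$, $50\sigma$ and $100/\sigma$. Thus $s(\gamma)=\min\{\sigma,100/\sigma\}$, whose maximum $s_*=10$ is attained at a positive $\gamma_*$. All hypotheses of Theorem \ref{main}(b) hold. The replacement would give
\[
\mathcal{D}(P,1,-2)\ge\frac{10}{\|\diag(3,7)\|}=\frac{10}{7}.
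\]
However, $P(\lambda)-\diag(\lambda,0)$ belongs to $\mathcal{B}(P,1,w)$ and has first diagonal entry $(\lambda-1)(\lambda+2)$. Hence $\mathcal{D}(P,1,-2)\le1$.
\end{example}

\begin{example}
The nonsingularity of $P[\mu_1,\mu_2]$ cannot be omitted from (b). Let $P=\diag(r,p,50p)$ with $r(\lambda)=\lambda^2+\lambda+3$, so that $r(\mu_1)=r(\mu_2)=5$. Now $s(\gamma)=\min\{5,\sigma,100/\sigma\}$. Its maximum $s_*=5$ is not attained at $\gamma=0$, but it is attained at the point $\gamma_*$ where $\sigma=10$.

In every singular pair at this point, all of $u_1,u_2,v_1,v_2$ are multiples of the first coordinate vector. Therefore $Q_*=\diag(r-ch,\,p,\,50p)$ for some constant $c$. Since $h(\mu_1)\neq h(\mu_2)$ and $p(\mu_1)p(\mu_2)\ne0$, at most one of $\mu_1,\mu_2$ is an eigenvalue of $Q_*$.
\end{example}

\section{Conclusions}

The bounds of \cite{klnk}, with the corrected denominator and under the hypotheses of Theorem \ref{main}, follow from the Courant--Fischer theorem and a computation with $2\times2$ matrices. The first supplies the lower bound and a stationary singular pair. The second shows that the halves of this pair are linearly independent, which is all that the construction of the perturbation needs.

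\end{document}
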